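# Properly Learning Ferromagnetic Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferromagnetic Restricted Boltzmann Machines (RBMs) of bounded degree are among the few latent variable models that can be learned efficiently. The known algorithms return a Markov Random Field on the observed variables. We ask whether one can find a *ferromagnet* that fits the data, with no limit on its number of hidden nodes.

The answer is a sharp dichotomy in the number of neighbors of a hidden node, where a nonzero field counts as a neighbor. Up to four, we characterize the representable distributions by a convex program and give a polynomial time proper learning algorithm at all temperatures. At five, it is NP-hard to find a ferromagnetic RBM within total variation distance $0.99$ of the truth. This holds at bounded degree and high temperature, where the distribution itself is easy to learn. It is also NP-hard to decide whether a bounded degree Markov Random Field is the marginal of any ferromagnetic Ising model, whatever its size and depth.

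## 1 Introduction

### 1.1 Background

A latent variable model describes a distribution, and it also offers an explanation of that distribution through simple hidden causes. A learning algorithm can recover the description without the explanation. In this paper we show that for ferromagnets the explanation can be much harder to find.

Bresler, Koehler and Moitra [BKM] showed that bounded degree ferromagnetic RBMs can be learned in nearly quadratic time, while general RBMs are as hard as sparse parity with noise. Later work allows fields of both signs [Goe], exploits sparsity of the latent variables [BB], and replaces degree bounds by norm bounds [GKK]. These algorithms recover the Markov Random Field (MRF) induced on the observed nodes, or its graph. An MRF can be converted back into a larger RBM [BKM, Theorem 4.5], and this gives an overparameterized proper learner for general sparse RBMs [GKK]. However, the conversion uses negative weights even when the truth has none.

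The signs matter. A ferromagnet can be sampled at every temperature [JS, RW], but those algorithms take its edges as input. For general Ising models, knowing the parameters and having training data need not be enough to sample [RV]. Although the true parameters of an RBM are not identifiable, any ferromagnet with the right marginal would do. This suggests a question that, to our knowledge, has not been studied:

*Given samples from a ferromagnetic RBM, can we efficiently find some ferromagnet that explains them?*

### 1.2 Our Results

The *arity* of a hidden node is its number of neighbors, plus one if its external field is nonzero. For small arity the answer is yes.

**Theorem 1.1 (Informal).** *Nondegenerate ferromagnetic RBMs of bounded degree and arity at most four can be learned in polynomial time, to any inverse polynomial total variation error, by an algorithm that outputs a ferromagnetic RBM of arity at most four.*

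The formal version is Theorem 3.4. A hidden node creates a four-spin interaction only by also creating pairwise ones, so the pairwise coefficients of the MRF are a budget that the hidden nodes must share. We compute the exact cost of a four-spin interaction and find that sharing the budget is a convex problem.

Our main result is that one more neighbor makes the problem intractable.

**Theorem 1.2 (Informal).** *Fix any $\epsilon<1$. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial time algorithm learns nondegenerate ferromagnetic RBMs of bounded degree and arity five to total variation error $\epsilon$ while outputting an RBM with nonnegative weights. The output may have any number of hidden nodes, any degrees, and fields of either sign.*

Theorem 6.2 and Corollary 6.3 give the details. Earlier lower bounds for learning RBMs [BKM, GKK] use non-ferromagnetic instances, and rely on sparse parity or apply to statistical query algorithms. Ours is based on NP-hardness and applies to models that [BKM] learns efficiently. Gaps between proper and improper learning are classical [PV, BR], but they usually come from limiting the size of the hypothesis. Here only the signs of the weights are limited.

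The hardness comes from an economy of scale. A four-spin interaction of strength $\kappa$ costs about $\sqrt{\kappa}$ in pairwise interactions, so it is wasteful to divide it between hidden nodes. On the other hand, one hidden node of arity five supplies five such interactions at once. When the budget is tight, every ferromagnet that fits the data must nearly solve an exact cover problem. An inequality of Aizenman shows that deeper networks do not lower the cost, which gives the following.

**Theorem 1.3 (Informal).** *It is NP-hard to decide whether a bounded degree MRF of order four is a marginal of some ferromagnetic Ising model, with arbitrarily many latent variables connected in an arbitrary way.*

This is Corollary 6.4. Theorem 1.2 also extends to such deep hypotheses, provided that they add no false edges to the graph of the MRF.

### 1.3 Further Discussion

Kelly and Sherman [KS] asked for a characterization of the correlations of ferromagnets. Galashin and Pylyavskyy [GP] gave one for the boundary of a planar graph. It is also known that pairwise attractive interactions cannot express every supermodular potential [ZCJ, McQ]. Theorem 1.3 limits what a general characterization can achieve: unless $\mathsf{NP}=\mathsf{coNP}$, there is no system of short, efficiently checkable certificates that covers all non-ferromagnetic MRFs.

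We leave open whether *approximate* learning remains hard for hypotheses that are both deep and allowed false edges. We also note that our hard instances are easy to sample, so our lower bounds concern the representation and do not rule out other kinds of generators.

## 2 Preliminaries

Write $\chi_S(x)=\prod_{i\in S}x_i$. An MRF on $\{\pm1\}^n$ is a distribution $\mu\propto e^f$, where the multilinear polynomial $f$ is its *potential*. Its *structure graph* joins two nodes when they occur together in a monomial of $f$.

**Definition 2.1.** An Ising model is *ferromagnetic* if all its edge weights and external fields are nonnegative. An RBM is an Ising model on a bipartite graph between observed and hidden nodes. Its observed marginal has potential, up to a constant,
$$\sum_u\rho(w_u\cdot x+h_u)+b\cdot x,\qquad \rho=\log\cosh .$$
The *two-hop degree* $d_2$ is the maximum degree of the structure graph of this marginal. A model is *$(\alpha,\beta)$-nondegenerate* if each nonzero weight exceeds $\alpha$ in absolute value, and at each node the absolute values of the incident weights and the field sum to at most $\beta$.

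**Theorem 2.2** ([BKM, Theorems 6.6 and 6.10, Lemma 6.12]).

1. *Fix $\alpha,\beta,d_2$. From samples of an $(\alpha,\beta)$-nondegenerate ferromagnetic RBM of two-hop degree $d_2$, one can with high probability find its structure graph, and all coefficients of its potential to within $\zeta$, in time $\mathrm{poly}(n,1/\zeta)$.*
2. *In the observed marginal of a ferromagnetic Ising model, two nodes are adjacent exactly when the model has a path between them whose interior nodes are all latent.*

We use three correlation inequalities.

- *Griffiths' inequalities* [KS]: in a ferromagnet each moment $m_S=\mathbf E\chi_S$ is nonnegative, and nondecreasing in every weight and field.
- *The FKG inequality* [FKG]: increasing functions are nonnegatively correlated under a log-supermodular distribution. Ising models with nonnegative weights are log-supermodular, and so are their marginals [KR].
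- *The four-point inequality* stated next.

**Theorem 2.3** (Lebowitz [Leb], Aizenman [Aiz]). *In a ferromagnetic Ising model, for $Q=\{i,j,k,l\}$ let*
$$U_Q=m_{ij}m_{kl}+m_{ik}m_{jl}+m_{il}m_{jk}-m_Q .$$
*Then $0\le U_Q\le 2m_e\,m_{Q\setminus e}$ for every pair $e\subset Q$.*

This is usually stated at zero field. Turning the fields into edges to a ghost vertex leaves even moments unchanged, so the general case follows.

Let $D_ig(x)=\frac12\big(g(x^{i\to1})-g(x^{i\to-1})\big)$ and $D_S=\prod_{i\in S}D_i$. For a single hidden node, the fundamental theorem of calculus gives
$$D_S\,\rho(w\cdot x+h)=\prod_{i\in S}w_i\cdot\mathbf E\,\rho^{(|S|)}\Big(h+\sum_{i\notin S}w_ix_i+\sum_{i\in S}w_iT_i\Big),\tag{1}$$
where the $T_i$ are independent and uniform on $[-1,1]$. Since $\rho$ is convex, this is nonnegative when $w\ge0$ and $|S|=2$.

## 3 Convexity of Four-Spin Interactions

We begin with one set $Q$ of four spins and the distribution
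$$\phi\propto\exp\Big(\sum_{e\subset Q}z_e\chi_e-\kappa\chi_Q\Big),$$
where $e$ ranges over pairs. Let $m_S$ be its moments, and define $U_Q$ from them as above.

**Lemma 3.1.** *Let $e\subset Q$ be a pair and $\bar e=Q\setminus e$. Then $2m_em_{\bar e}-U_Q$ is a positive multiple of $\tanh 2z_e\tanh 2z_{\bar e}-\tanh2\kappa$.*

*Proof.* Let $x'$ be $x$ with the spins of $e$ flipped. We compute the uniform average of $\chi_Q(x)\phi(x)\phi(x')$ in two ways, up to positive factors. The Fourier expansion $\phi\propto\sum_Sm_S\chi_S$ has only even terms, and gives
$$\sum_S(-1)^{|S\cap e|}m_Sm_{Q\setminus S}=2(2m_em_{\bar e}-U_Q).$$
Also $\phi(x)\phi(x')\propto\exp(2z_e\chi_e+2z_{\bar e}\chi_{\bar e}-2\kappa\chi_e\chi_{\bar e})$, which gives
$$\cosh2\kappa\,\sinh2z_e\sinh2z_{\bar e}-\sinh2\kappa\,\cosh2z_e\cosh2z_{\bar e}.\qquad\square$$

Summing out a star is a classical operation [Fis]. We need to know exactly which distributions it produces.

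**Lemma 3.2.** *If $\phi\propto\cosh(w\cdot x)$ with $w\ge0$, then $z\ge0$, $\kappa\ge0$ and*
$$\tanh2z_e\tanh2z_{\bar e}=\tanh2\kappa\quad\text{for all }e.\tag{2}$$
*Conversely, if $z\ge0$, $\kappa>0$ and (2) holds, then $\phi\propto\cosh(w\cdot x)$ for an explicitly computable $w>0$.*

*Proof.* For the star, $m_S=\prod_{i\in S}\tanh w_i$ for even $S$, so (2) follows from Lemma 3.1. Equation (1) gives $z\ge0$, and hence $\kappa\ge0$.

For the converse, (2) implies $z_e>\kappa$, so $D_e\log\phi>0$ everywhere. If we lower one $z_e$ to $\kappa$, the distribution is still log-supermodular and symmetric, so its moment $m_e$ is nonnegative by FKG. Raising $z_e$ again strictly increases this moment. Thus $m_e>0$.

By Lemma 3.1 the three products $m_em_{\bar e}$ all equal $U_Q/2$, and therefore they equal $m_Q$. It follows that $\tau_i=\sqrt{m_{ij}m_{ik}/m_{jk}}$ does not depend on $j,k$, and that $m_S=\prod_{i\in S}\tau_i$ for even $S$. Hence
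$$\phi\propto\prod_i(1+\tau_ix_i)+\prod_i(1-\tau_ix_i).$$
As a $2\times2$ matrix indexed by $(x_i,x_j)$, the right side has determinant $16\tau_i\tau_j(1-\tau_k^2)(1-\tau_l^2)$. This is positive because $D_{ij}\log\phi>0$. Since $\tau_k\tau_l=m_{kl}<1$, both $\tau_k$ and $\tau_l$ are below $1$. Take $w_i=\operatorname{artanh}\tau_i$. $\square$

To handle fields, introduce a spin $x_0=1$ and multiply each odd monomial of the potential by $x_0$. A hidden node of arity $r$ then contributes an even function of $r$ spins.

**Theorem 3.3.** *An MRF is the marginal of a ferromagnetic RBM of arity at most four if and only if the following hold. Its potential is $\sum_eJ_e\chi_e-\sum_Q\kappa_Q\chi_Q$, over pairs and four-element subsets of $\{0,\dots,n\}$, with all $\kappa_Q\ge0$, and there are numbers $z_{Q,e}\ge0$ with*
$$\sum_{Q\supset e}z_{Q,e}\le J_e,\qquad \tanh2z_{Q,e}\,\tanh2z_{Q,Q\setminus e}\ge\tanh2\kappa_Q.\tag{3}$$
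*The constraints (3) are convex in $z$.*

*Proof.* Given an RBM, sum the contributions of the hidden nodes attached to exactly $Q$, and let $z_{Q,e}$ be the pair coefficients of this sum. Its quartic coefficient is $-\kappa_Q$, and $z_{Q,e},\kappa_Q\ge0$ by Lemma 3.2. These nodes form a ferromagnet on $Q$, so Theorem 2.3 and Lemma 3.1 give the second constraint. Nodes of smaller arity and observed fields add only nonnegative pair terms, which gives the first.

Conversely, suppose (3) holds. If $\kappa_Q=0$, set $z_{Q,\cdot}=0$. Otherwise decrease $z_{Q,\cdot}$ until (2) holds, and add the hidden node given by Lemma 3.2. Each pair $e$ now has a remainder $J\ge0$. If $0\in e$, it is an observed field. Otherwise it is produced by a hidden node with two edges of weight $\operatorname{artanh}\sqrt{\tanh J}$.

Convexity holds because $\log\tanh$ is concave. $\square$

### 3.1 A Proper Learning Algorithm

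Below, $e$ and $Q$ range over sets whose observed nodes form a clique of the structure graph, and $n_e$ is the number of such $Q$ containing $e$.

---

**Algorithm 1:** FitFerromagnet($\zeta$)

1. Find the structure graph and estimates $\tilde J,\tilde\kappa$ with error at most $\zeta$, using Theorem 2.2.
2. Set $\kappa'_Q=\max(\tilde\kappa_Q-\zeta,0)$ and $J'_e=\tilde J_e+(1+n_e)\zeta$.
3. Let $P_Q$ be the convex hull of the points $(z,z')\in\zeta\mathbb Z^2\cap[0,\beta+\zeta]^2$ with $\tanh2z\tanh2z'\ge\tanh2\kappa'_Q$.
4. By linear programming, find $z$ with $(z_{Q,e},z_{Q,Q\setminus e})\in P_Q$ and $\sum_{Q\supset e}z_{Q,e}\le J'_e$.
5. Return the RBM that Theorem 3.3 constructs from $(J',\kappa',z)$.

---

We count real arithmetic and evaluations of elementary functions at unit cost.

**Theorem 3.4.** *Fix $\alpha,\beta,d_2$. Suppose the samples come from an $(\alpha,\beta)$-nondegenerate ferromagnetic RBM of two-hop degree $d_2$ and arity at most four. For a suitable $\zeta=\Theta(\epsilon/n)$, Algorithm 1 runs in time $\mathrm{poly}(n,1/\epsilon)$. With high probability it returns a ferromagnetic RBM of arity at most four, with $O(n)$ hidden nodes, within total variation distance $\epsilon$ of the truth.*

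*Proof.* The true coefficients admit a solution of (3). Its entries are at most $\beta$, because the true potential has $|D_if|\le\beta$ and hence $J_e\le\beta$. Since $\kappa'\le\kappa$, rounding this solution up to the grid gives a feasible point for Step 4.

By convexity, any feasible point satisfies (3) for $(J',\kappa')$, so the output has exactly these coefficients. There are $O(n)$ of them, each within $O(\zeta)$ of the truth. The two potentials thus differ by $O(n\zeta)$ everywhere, and the total variation distance is $O(n\zeta)$. $\square$

The output may have weights smaller than $\alpha$. Our lower bound allows this as well.

## 4 Encoding Formulas as Tilings

From now on each observed node has one of five colors. A *block* is a set of five nodes of distinct colors, and a *quad* is a set of four nodes of distinct colors.

**Definition 4.1.** Let $\mathcal Q$ be a family of quads. A block is *legal* if its five quads all belong to $\mathcal Q$. Given a family $\mathcal D$ of legal blocks, a quad of $\mathcal Q$ is *defective* unless it lies in exactly one member of $\mathcal D$. We call $\mathcal D$ a *tiling* if no quad is defective.

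Fix a small $w>0$ and let $t=w^2$. For a block $K$, symmetry and the Taylor expansion of $\rho$ give
$$\rho\Big(w\sum_{i\in K}x_i\Big)=\text{const}+A\sum_{e\subset K}\chi_e-B\sum_{Q\subset K}\chi_Q,$$
where $A=t+O(t^2)$ and $B=2t^2+O(t^3)$. There is no term of degree five, so no monomial records the block itself. Define
$$f=\sum_eAr_e\chi_e-B\sum_{Q\in\mathcal Q}\chi_Q,\qquad r_e=\tfrac13\,\#\{Q\in\mathcal Q:e\subset Q\},\qquad\mu_{\mathcal Q}\propto e^f.\tag{4}$$
Each pair in a block lies in three of its quads, which gives the following.

**Observation 1.** *If $\mathcal D$ is any tiling of $\mathcal Q$, then $\mu_{\mathcal Q}$ is the marginal of the RBM with one hidden node for each block of $\mathcal D$, all weights equal to $w$, and no fields.*

A *box* is specified by a set of nodes of each color. We view its blocks as the points of a five-dimensional grid, and its quads as the axis-parallel lines.

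**Example 1 (A hidden bit).** In the box $\{0,1\}^5$ the quads are the edges of the cube. There are exactly two tilings, the even points and the odd points. They give two RBMs with the same marginal and no hidden neighborhood in common.

**Example 2 (A hidden clause).** In the box $\mathbb Z_3^5$ consider the three *ports*
$$p_1=(0,0,0,0,0),\qquad p_2=(1,1,1,0,0),\qquad p_3=(1,2,2,0,0).$$
No tiling contains all three, because each point of the line $(1,0,*,0,0)$ shares another line with a port. Any two ports do lie in a tiling. Indeed, the solutions of $s\cdot z=c$ form a tiling for every $s\in\{\pm1\}^5$, and we can take:

- $s=(1,1,1,1,1)$ and $c=0$ for $p_1,p_2$;
- $s=(1,-1,-1,1,1)$ and $c=0$ for $p_1,p_3$;
- $s=(1,1,-1,1,1)$ and $c=1$ for $p_2,p_3$.

Using a structure with two decompositions as a Boolean variable is an idea of Holyer [Hol]. We apply it to the following problem.

**Theorem 4.2** (Feige [Fei]). *Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs five times. For some $\gamma>0$ it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses.*

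We call formulas of the second kind *far from satisfiable*. Given a formula with $M$ clauses, we build the following boxes.

- Each variable gets a box $\{0,1\}^5$ on ten new nodes.
- Each clause gets a box $\mathbb Z_3^5$ on fifteen new nodes.
- For the $k$th literal of a clause, choose a block $q$ in the box of its variable, even if the literal is positive and odd otherwise. Different occurrences get different blocks. The ten nodes of the port $p_k$ and of $q$ span a box $\{0,1\}^5$. We call it a *wire*, and its *ends* are the antipodal points $p_k$ and $q$.

Let $\mathcal Q$ consist of all quads of all these boxes. A wire has $70$ *inner* quads, which meet both ends. Counting gives $n=21M$ and $|\mathcal Q|=663M$. Each node lies in at most $\Delta:=200$ quads, and the structure graph of $\mu_{\mathcal Q}$ has degree at most $28$.

**Lemma 4.3.** *If the formula is satisfiable, then $\mathcal Q$ has a tiling. If it is far from satisfiable, then every family of legal blocks has at least $\gamma_0|\mathcal Q|$ defective quads, where $\gamma_0=\gamma/3315$.*

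*Proof.* First we check that each legal block lies in one of our boxes. Every node belongs to one variable or clause, which we call its home. A quad of $\mathcal Q$ has at most two homes, and if it has two it lies in the unique wire joining them. So a legal block cannot have three homes. If it has two, then each of its nodes lies in one of its quads with two homes, and the block lies in that wire.

Deleting the two ends from a wire leaves a connected bipartite graph whose edges are the inner quads. Hence there are exactly two ways to cover each inner quad once. Each of them also covers the five quads of one end once, and covers no quad of the other end. We say that the wire *claims* the covered end.

Suppose an assignment satisfies the formula. Tile each variable box by its even points if the variable is true, and by its odd points otherwise. In each clause choose a true literal, and let its wire claim the variable end, which belongs to that variable's tiling. Let the other two wires claim their ports, and tile the clause box so as to contain those two ports. Deleting all claimed blocks gives a tiling of $\mathcal Q$.

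Conversely, let $\mathcal D$ be a family of legal blocks. Call a variable or clause *clean* if no quad of its box, and no inner quad of its wires, is defective. In a clean box, the blocks of $\mathcal D$ together with the claimed ends form a tiling of that box. Assign each clean variable the value given by the parity of this tiling.

Suppose a clause and its three variables are clean. By Example 2 one of its ports is unclaimed. That wire claims its variable end, so the corresponding literal is true. Each defective quad spoils this argument for at most five clauses. A formula far from satisfiable therefore forces at least $\gamma M/5$ defective quads. $\square$

## 5 From Ferromagnets to Tilings

We now show that a ferromagnet resembling $\mu=\mu_{\mathcal Q}$ yields a near-tiling. Fix a constant $\eta>0$ with $6\sqrt\eta<\gamma_0$ and $48\Delta\sqrt\eta<1$. In this section implied constants are absolute, and $t$ is sufficiently small in terms of them and $\eta$.

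### 5.1 Rounding a Tight Budget

In the next definition, $z_{ue}$ is the amount of the pair $e$ used by a hidden piece $u$, and $a_{uQ}^2$ is the amount of the quad $Q$ that it supplies.

**Definition 5.1.** An *allocation* consists of a set $\mathcal R\subseteq\mathcal Q$ of size at least $(1-\eta)|\mathcal Q|$ and nonnegative numbers $z_{ue},a_{uQ}$, with $u$ in a finite index set. For all $Q,Q'\in\mathcal R$ and all pairs $e\subset Q$ we require:

- **(A1)** $\sum_uz_{ue}\le r_e+\eta$.
- **(A2)** $\sum_ua_{uQ}^2\ge1-\eta$.
- **(A3)** $a_{uQ}^2\le z_{ue}\,z_{u,Q\setminus e}$.
- **(A4)** If $a_{uQ},a_{uQ'}>0$ and $Q$ meets $Q'$, then the nodes of $Q\cup Q'$ have distinct colors.

**Lemma 5.2.** *If an allocation exists, then some family of legal blocks has at most $6\sqrt\eta\,|\mathcal Q|$ defective quads. In particular the formula is not far from satisfiable.*

*Proof.* Say that $u$ *serves* $Q\in\mathcal R$ if $a_{uQ}>0$. Let $k_{ue}$ be the number of quads containing $e$ that $u$ serves. By (A4) their union has at most five nodes, so $k_{ue}\le3$. Define
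$$b_{uQ}=\frac12\sum_{e\subset Q}\frac{z_{ue}}{k_{ue}}$$
if $u$ serves $Q$, and $b_{uQ}=0$ otherwise. For served quads, (A3) and the AM–GM inequality give $b_{uQ}\ge\frac16\sum_{e\subset Q}z_{ue}\ge a_{uQ}$. Thus by (A2),
$$b_Q:=\sum_ub_{uQ}\ge\sum_ua_{uQ}\ge1-\eta.$$
On the other hand $\sum_er_e=2|\mathcal Q|$, so (A1) gives $\sum_{Q\in\mathcal R}b_Q\le(1+3\eta)|\mathcal Q|$. Hence
$$\sum_{Q\in\mathcal R}(b_Q-1+\eta)\le5\eta|\mathcal Q|.$$
Call $Q\in\mathcal R$ *good* if $b_Q\le1+\sqrt\eta$. By Markov's inequality, all but $6\sqrt\eta\,|\mathcal Q|$ quads of $\mathcal Q$ are good.

Let $Q$ be good, and let its *owner* $u$ maximize $a_{uQ}$. Then $a_{uQ}\ge(1-\eta)/(1+\sqrt\eta)=1-\sqrt\eta$, so
$$(b_{uQ}-a_{uQ})+\sum_{u'\ne u}b_{u'Q}\le2\sqrt\eta<\frac1{24\Delta}.\tag{5}$$
By (A1) and (A3), $z_{ue}\ge1/(2\Delta)$ for every $e\subset Q$. If some $k_{ue}$ were at most $2$, we would have $b_{uQ}-a_{uQ}\ge z_{ue}/12$, contradicting (5).

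So for each $e\subset Q$, the owner serves all three quads through $e$ of some block containing $Q$. The fifth nodes of these six blocks have the same color and lie in intersecting served quads, so they coincide by (A4). Therefore $u$ serves all five quads of one block $K(Q)\supset Q$, and this block is legal.

Suppose $Q'\subset K(Q)$ is also good. It shares a pair $e$ with $Q$, so $b_{uQ'}\ge z_{ue}/6\ge1/(12\Delta)$. By (5) applied to $Q'$, the owner of $Q'$ is $u$. Then $K(Q')=K(Q)$ by (A4). It follows that the family $\{K(Q):Q\text{ good}\}$ covers each good quad exactly once. The last claim follows from Lemma 4.3. $\square$

### 5.2 RBMs of Arbitrary Width

Let $\nu$ be a distribution of full support, and let $g=\log\nu$. Write
$$p_i=\tfrac12(1+\tanh D_ig),\qquad q_i=\tfrac12(1+\tanh D_if)$$
for the conditional probabilities of $X_i=1$ given the other spins, under $\nu$ and $\mu$. Note that $q_i=\frac12+O(t)$. Let $N(Q)$ be the union of the quads of $\mathcal Q$ that meet $Q$.

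**Definition 5.3.** A quad $Q\in\mathcal Q$ is *$\xi$-regular at $x$* if $|p_i(y)-q_i(y)|\le\xi$ for all $i\in Q$ and all $y$ agreeing with $x$ outside $N(Q)$. We say $\nu$ is *$\xi$-accurate at $x$* if all but a $\xi$ fraction of the quads are $\xi$-regular at $x$.

If $Q$ is $t^3$-regular at $x$, then $D_ig-D_if=O(t^3)$ at all these $y$, for each $i\in Q$. Taking further differences and using (4), we get
$$D_eg(y)=tr_e+O(t^2),\qquad -D_Qg(y)=2t^2+O(t^3)\tag{6}$$
for every pair $e\subset N(Q)$ that meets $Q$.

**Lemma 5.4.** *Let $\nu$ be the marginal of an RBM with nonnegative weights and arbitrary fields. If $\nu$ is $t^3$-accurate at some $x$, then an allocation exists.*

*Proof.* Let $\mathcal R$ be the set of regular quads, and fix $Q\in\mathcal R$. Write $\rho_u(x)=\rho(w_u\cdot x+h_u)$, $s=\rho''=\operatorname{sech}^2$ and $\delta=t^{1/4}$. We use the facts
$$|(\log s)'|\le2,\qquad -\rho''''=6s^2-4s\le2s^2,\qquad -\rho''''\le0\text{ outside }[-1,1].$$

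*Heavy nodes contribute little.* Suppose $-D_Q\rho_u(x)>0$ and the largest weight of $u$ on $Q=\{i,j,k,l\}$ is $w_i>\delta$. The random argument in (1) has density at most $1/(2w_i)$, so
$$-D_Q\rho_u(x)\le2w_jw_kw_l.\tag{7}$$
Moreover the range of that argument must meet $[-1,1]$. Let $h'=h_u+\sum_{v\notin Q}w_{uv}x_v$. The four numbers $c=h'\pm w_k\pm w_l$ have consecutive gaps at most $2w_i$, so the intervals of radius $w_i+w_j$ around them cover this range. One of them therefore has $|c|\le w_i+w_j+1$. At the corresponding setting $y$ of the spins $k,l$,
$$D_{ij}\rho_u(y)=\frac14\log\frac{\cosh2c+\cosh2(w_i+w_j)}{\cosh2c+\cosh2(w_i-w_j)}\ge\frac{\tanh2w_i\tanh2w_j}{4(1+e^2)}\ge\frac{\delta\tanh2w_j}{34}.$$
Here we used $\log(a/b)\ge(a-b)/a$, and bounded the numerator $a$ by $2(1+e^2)\cosh2w_i\cosh2w_j$.

Every hidden node contributes nonnegatively to $D_{ij}g(y)$, which is $O(t)$ by (6) for each of the four settings $y$. Summing over the nodes under consideration gives $\sum_u\tanh2w_{uj}=O(t/\delta)$, and so $\sum_uw_{uj}=O(t/\delta)$. The same holds for $k$ and $l$. By (7), the nodes with a weight above $\delta$ on $Q$ contribute at most $O(t^3/\delta^3)=O(t^2\delta)$ to $-D_Qg(x)$.

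*Light nodes are nearly rank one.* Set
$$v_{ui}=w_{ui}\sqrt{s(w_u\cdot x+h_u)/t}$$
if $w_{ui}\le\delta$, and $v_{ui}=0$ otherwise. By (1), every node satisfies $D_{ij}\rho_u(x)\ge e^{-8\delta}\,t\,v_{ui}v_{uj}$. A node whose weights on $Q$ are all at most $\delta$ also satisfies $-D_Q\rho_u(x)\le2e^{32\delta}t^2\prod_{i\in Q}v_{ui}$. With (6) we obtain
$$\sum_uv_{ui}v_{uj}\le r_{ij}+O(\delta),\qquad\sum_u\prod_{i\in Q}v_{ui}\ge1-O(\delta),\tag{8}$$
where the first bound holds for all $i\in Q$ and $j\in N(Q)\setminus\{i\}$.

*The allocation.* Let $z_{u,ij}=v_{ui}v_{uj}$ and $\theta=\eta/(2\Delta)$. Let $a_{uQ}=\big(\prod_{i\in Q}v_{ui}\big)^{1/2}$ if this is at least $\theta$, and let $a_{uQ}=0$ otherwise. Conditions (A1) and (A3) are immediate. The truncation lowers the second sum in (8) by at most
$$\theta\sum_u\tfrac12(z_{ue}+z_{u,Q\setminus e})\le\theta\Delta=\eta/2,$$
so (A2) holds.

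If $a_{uQ}>0$, then $\theta^2/\Delta\le z_{ue}\le\Delta$ for all $e\subset Q$. Hence $v_{ui}^2=z_{u,ij}z_{u,ik}/z_{u,jk}\ge\theta^4/\Delta^3$ for all $i\in Q$. A violation of (A4) would therefore give distinct nodes $i\in Q$ and $j\in N(Q)$ of the same color with $v_{ui}v_{uj}\ge\theta^4/\Delta^3$. Such nodes have $r_{ij}=0$, so this contradicts (8) when $t$ is small. $\square$

### 5.3 Ferromagnets of Arbitrary Depth

We say that $\nu$ has *no false edges* if its structure graph is a subgraph of that of $\mu$.

**Lemma 5.5.** *Let $\nu$ be the observed marginal of a ferromagnetic Ising model, with no false edges. If $\nu$ is $t^3$-accurate at some $x$, then an allocation exists.*

*Proof.* By Theorem 2.2, the observed neighbors of each connected component of latent nodes form a clique in the structure graph of $\mu$. Group the latent components, the edges between observed nodes, and the observed fields by the set $K$ of observed nodes they touch. Then
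$$\nu\propto\prod_K\phi_K,\qquad\phi_K=\sum_{S\subseteq K}m_{K,S}\,\chi_S,$$
where $m_{K,S}$ are the moments of the ferromagnet formed by group $K$ alone. Each $K$ has distinct colors, and each node lies in $O(1)$ such sets. Griffiths' inequalities give $0\le m_{K,S}\le\mathbf E_\nu\chi_S$.

Call a node *tame* if it lies in a regular quad. For such a node $|p_i-q_i|\le t^3$ everywhere, because both functions depend only on the neighbors of $i$. Let $\mathcal R$ consist of the regular quads $Q$ such that every node within distance three of $Q$ is tame. This omits an $O(t^3)$ fraction of $\mathcal Q$.

Fix $Q\in\mathcal R$. If $S$ contains a tame node $i$, then
$$\mathbf E_\nu\chi_S=\mathbf E_\nu\big[\chi_{S\setminus i}\tanh D_if\big]+O(t^3).$$
Here $\tanh D_if$ is an odd function of the neighbors of $i$, of size $O(t)$. So all these moments are $O(t)$.

Odd moments are smaller. Let $M_r$ be the largest moment of an odd set within distance $r$ of $Q$. Expanding $\tanh D_if$ in characters gives $M_r\le O(t)M_{r+1}+O(t^3)$ for $r\le3$. Since $M_4\le1$, we get $M_1=O(t^3)$.

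Now let $K$ meet $Q$. The odd part of $\phi_K$ is $O(t^3)$ and its quadratic part $L_2$ is $O(t)$. Its quartic part $L_4$ is $O(t^2)$ by the lower bound in Theorem 2.3. Hence
$$\log\phi_K=L_2+L_4-\tfrac12L_2^2+O(t^3).$$
Let $U_{K,Q}$ be the quantity of Theorem 2.3 for group $K$. For $e,Q\subseteq K$ we get
$$D_e\log\phi_K=m_{K,e}+O(t^2),\qquad-D_Q\log\phi_K=U_{K,Q}+O(t^3).$$
Set $z_{Ke}=m_{K,e}/t$ and $a_{KQ}^2=U_{K,Q}/(2t^2)$, taking these to be zero for sets not contained in $K$. Conditions (A1) and (A2) follow from (6), and (A3) is Theorem 2.3. Condition (A4) holds because $K$ has distinct colors. $\square$

## 6 Hardness for Properly Learning Ferromagnets

It remains to derive local accuracy from a very weak bound on total variation. For a general $\nu$ this is impossible: conditioning $\mu$ on a global parity changes every conditional probability, yet moves only about half the mass. Ferromagnets cannot do this because their conditional probabilities are monotone. We adapt the standard fact that monotone functions have total influence $O(\sqrt n)$ [BT].

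**Lemma 6.1.** *Fix $\xi>0$. Suppose every $p_i$ is nondecreasing, and let $\mathcal F$ be the set of points at which $\nu$ is not $\xi$-accurate. Then*
$$\|\mu-\nu\|_{\mathrm{TV}}\ge\mu(\mathcal F)-o(1)$$
*as $n\to\infty$, uniformly in $\nu$.*

*Proof.* Let $Y_j=\mathbf 1[X_j=1]-q_j(X)$. Under $\mu$ these variables have mean zero, and distinct nonadjacent ones are uncorrelated. For a nondecreasing $F$ with values in $[0,1]$, we have $\mathbf E_\mu[FY_j]=2\,\mathbf E_\mu[q_j(1-q_j)D_jF]$. Summing over $j$ and applying Cauchy–Schwarz gives
$$\sum_j\mathbf E_\mu D_jF=O(\sqrt n).\tag{9}$$

Fix an integer $k$. Independently draw $x\sim\mu$ and uniform quads $Q_1,\dots,Q_k\in\mathcal Q$. Put $N_a=N(Q_a)$, and let $\Omega$ be the subcube of points that agree with $x$ outside $\bigcup_aN_a$. Consider three events.

1. The sets $N_a$ are disjoint, with no edges of the structure graph of $\mu$ between them.
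2. For every $a$, every $i\in Q_a$, and all $y,y'\in\Omega$ agreeing on $N_a$, we have $|p_i(y)-p_i(y')|\le\xi/2$.
3. At least $\xi k/2$ of the $Q_a$ are not $\xi$-regular at $x$.

The first event fails with probability $O_k(1/n)$. For the second, the difference in question is at most
$$2\sum_{b\ne a}\sum_{j\in N_b}\sum_{y\in\Omega}D_jp_i(y).$$
Changing $O_k(1)$ spins changes $\mu$ by a factor $O_k(1)$, so the innermost sum has expectation $O_k(\mathbf E_\mu D_jp_i)$ over $x$. Each $j$ lies in $N_b$ with probability $O(1/n)$, independently of $Q_a$. By (9) and Markov's inequality, the second event fails with probability $O_{k,\xi}(n^{-1/2})$. Given $x\in\mathcal F$, the third fails with probability at most $e^{-\xi k/8}$.

Suppose all three events hold. Each irregular $Q_a$ gives a node $i_a$, a sign $\sigma_a$ and a pattern on $N_a\setminus\{i_a\}$ with the following property. At every point of $\Omega$ showing the pattern, the conditional probability of $X_{i_a}=\sigma_a$ is a fixed number $\pi_a$ under $\mu$, and is at least $\pi_a+\xi/2$ under $\nu$.

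Under $\mu(\cdot\mid\Omega)$ the spins in different sets $N_a$ are independent, and each pattern appears with probability at least an absolute constant $c>0$. Let $I$ be the set of indices whose pattern appears. Let $E_\Omega\subseteq\Omega$ be the event that
$$|I|\ge c\xi k/4\qquad\text{and}\qquad\sum_{a\in I}\big(\mathbf 1[X_{i_a}=\sigma_a]-\pi_a\big)\le\xi|I|/4.$$
Condition on all spins other than the $i_a$, which determines $I$. The indicators are then independent with means $\pi_a$ under $\mu$. Under $\nu$ they dominate independent variables with means $\pi_a+\xi/2$. Hoeffding's inequality gives
$$\mu(E_\Omega\mid\Omega)\ge1-2e^{-c'k},\qquad\nu(E_\Omega\mid\Omega)\le e^{-c'k}$$
for some $c'=c'(\xi)>0$.

Fix $Q_1,\dots,Q_k$ to maximize the probability of the three events. The subcubes $\Omega$ now partition $\{\pm1\}^n$. Choose one event $E_\Omega$ in each subcube containing an $x$ for which all three hold. Their union shows that
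$$\|\mu-\nu\|_{\mathrm{TV}}\ge\mu(\mathcal F)-O_{k,\xi}(n^{-1/2})-e^{-\xi k/8}-3e^{-c'k}.$$
Since $k$ was arbitrary, the lemma follows. $\square$

Call a hypothesis *admissible* if it is one of the following, of any size:

- an RBM with nonnegative weights and arbitrary fields;
- a ferromagnetic Ising model with arbitrary latent variables and no false edges.

**Theorem 6.2.** *Fix any sufficiently small $w>0$. The MRF $\mu_{\mathcal Q}$ has order four and degree at most $28$, and has the following properties.*

1. *If the formula is satisfiable, then $\mu_{\mathcal Q}$ is the marginal of a ferromagnetic RBM with no fields, in which every hidden node has five edges of weight $w$.*
2. *If the formula is far from satisfiable, then every admissible hypothesis is at total variation distance $1-o(1)$ from $\mu_{\mathcal Q}$.*

*Proof.* Part 1 follows from Lemma 4.3 and Observation 1. For part 2, Lemmas 5.2, 5.4 and 5.5 show that an admissible $\nu$ is not $t^3$-accurate at any point. It is log-supermodular, so each $p_i$ is nondecreasing and Lemma 6.1 applies. $\square$

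The RBMs in part 1 are $(w/2,50w)$-nondegenerate, so the temperature can be as high as we like.

**Corollary 6.3.** *Fix $\epsilon<1$. Suppose a polynomial time algorithm, given samples from any RBM as in part 1 of Theorem 6.2, returns with probability at least $2/3$ an admissible hypothesis within total variation distance $\epsilon$. Then $\mathsf{NP}=\mathsf{RP}$. The same holds if the algorithm is also given the potential.*

*Proof.* Given a formula, construct $\mu$. Its degree is bounded and $q_i=\frac12+O(t)$, so Dobrushin's condition holds and Glauber dynamics samples it to any inverse polynomial error in polynomial time. Run the learner with its time bound, and reject unless the output $\nu$ is admissible. This can be checked from its signs and its graph. Then draw $O(1/(1-\epsilon))$ points from $\mu$, and accept if $\nu$ passes an accuracy test at one of them.

With high probability, the test must accept when $\nu$ is $t^4$-accurate and reject when it is not $t^3$-accurate. For this we estimate the relevant values of $p_i$ to within $t^3/4$. We mark a quad if some estimated discrepancy exceeds $t^3/2$, and accept if at most a $t^3$ fraction of the quads are marked.

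For an RBM the values $p_i$ are explicit. For a deep hypothesis we estimate each $\phi_K$ by sampling its group with [JS, RW]. We also mark every quad meeting a set $K$ whose estimated $\phi_K$ takes a value below $1/2$. For the other quads, the estimates determine $p_i$ to the required accuracy. If $\nu$ is $t^4$-accurate, the proof of Lemma 5.5 shows that the extra rule marks only an $O(t^4)$ fraction of the quads.

Suppose the formula is satisfiable and the learner succeeds. By Lemma 6.1, $\nu$ is $t^4$-accurate on a set of $\mu$-measure at least $1-\epsilon-o(1)$, so we accept with probability at least $0.6$ overall. If the formula is far from satisfiable, no admissible $\nu$ is $t^3$-accurate anywhere, so we reject with high probability. By Theorem 4.2 we get $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$. $\square$

**Corollary 6.4.** *It is NP-hard to decide whether an MRF of the form (4), of degree at most $28$, is the observed marginal of a ferromagnetic Ising model with latent variables.*

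*Proof.* An exact representation has no false edges, so it is admissible. Apply Theorems 4.2 and 6.2. $\square$

## References

[Aiz] M. Aizenman. Geometric analysis of $\phi^4$ fields and Ising models, Parts I and II. *Comm. Math. Phys.* 86, 1982.

[BB] G. Bresler and R.-D. Buhai. Learning restricted Boltzmann machines with sparse latent variables. arXiv:2006.04166.

[BKM] G. Bresler, F. Koehler and A. Moitra. Learning restricted Boltzmann machines via influence maximization. arXiv:1805.10262.

[BR] A. Blum and R. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks* 5, 1992.

[BT] N. Bshouty and C. Tamon. On the Fourier spectrum of monotone functions. *J. ACM* 43, 1996.

[Fei] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM* 45, 1998.

[Fis] M. E. Fisher. Transformations of Ising models. *Phys. Rev.* 113, 1959.

[FKG] C. Fortuin, P. Kasteleyn and J. Ginibre. Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* 22, 1971.

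[GKK] S. Goel, A. Klivans and F. Koehler. From Boltzmann machines to neural networks and back again. arXiv:2007.12815.

[Goe] S. Goel. Learning restricted Boltzmann machines with arbitrary external fields. arXiv:1906.06595.

[GP] P. Galashin and P. Pylyavskyy. Ising model and the positive orthogonal Grassmannian. *Duke Math. J.* 169, 2020.

[Hol] I. Holyer. The NP-completeness of some edge-partition problems. *SIAM J. Comput.* 10, 1981.

[JS] M. Jerrum and A. Sinclair. Polynomial-time approximation algorithms for the Ising model. *SIAM J. Comput.* 22, 1993.

[KR] S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.* 10, 1980.

[KS] D. Kelly and S. Sherman. General Griffiths' inequalities on correlations in Ising ferromagnets. *J. Math. Phys.* 9, 1968.

[Leb] J. Lebowitz. GHS and other inequalities. *Comm. Math. Phys.* 35, 1974.

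[McQ] C. McQuillan. LSM is not generated by binary functions. arXiv preprint, 2011.

[PV] L. Pitt and L. Valiant. Computational limitations on learning from examples. *J. ACM* 35, 1988.

[RV] A. Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.

[RW] D. Randall and D. Wilson. Sampling spin configurations of an Ising system. *SODA*, 1999.

[ZCJ] S. Živný, D. Cohen and P. Jeavons. The expressive power of binary submodular functions. *Discrete Appl. Math.* 157, 2009.
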